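# A short proof of the variational principle for supinf problems with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the variational principle of Gaumont, Kamburova and Revalski for constrained supinf problems. Suppose that the leader's space is completely regular, the objective is jointly upper semicontinuous and lower semicontinuous in the follower's variable, and the constraint mapping is lower semicontinuous with nonempty images. Then every approximate solution becomes exact after a correspondingly small continuous perturbation $-q(x)+p(y)$. We define $p$ by truncating the objective, and only then construct $q$. The proof needs neither closed constraint sets nor a separation axiom for the follower's space.

**Mathematics Subject Classification (2020):** 90C47, 90C48, 49K35

**Keywords:** constrained supinf problem, variational principle, completely regular space, well-posedness.

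## 1 Introduction

Let $X$ and $Y$ be topological spaces, let $f:X\times Y\to[-\infty,+\infty]$, and let $K:X\rightrightarrows Y$ have nonempty images. This note is about the problem

$$(P)\qquad \sup_{x\in X}\inf_{y\in Kx}f(x,y).$$

Write
$$v(x):=\inf_{y\in Kx}f(x,y),\qquad v_f:=\sup_{x\in X}v(x).$$
A pair $(x_0,y_0)$ *solves* $(P)$ if $y_0\in Kx_0$ and $f(x_0,y_0)=v(x_0)=v_f$. In the language of games, a leader plays $x$, a follower answers with some $y\in Kx$, and $v(x)$ is the payoff that the move $x$ guarantees to the leader.

A variational principle produces a solution of $(P)$ after a small change of $f$. McLinden [11] derived minimax results of this kind from Ekeland's principle. For completely regular spaces, Kenderov and Revalski proved a principle for functions of one variable [9], and later one for $(P)$ without constraints [10]. (We describe these works as they are reported in [4, 5, 7].) The constrained principle is due to Gaumont, Kamburova and Revalski [4, Theorem 1]. Their recent paper [5] quotes it, with unchanged hypotheses, as the basis for generic results. We know of no proof of it other than the one in [4].

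That proof applies the one-variable principle twice. The first application, to $-v$, yields $q$ and requires a lemma on the semicontinuity of $v$. The second, to $f(x_0,\cdot)$ on $Kx_0$, yields $p$ and requires a constrained form of the principle with an exact value for the norm. A final estimate shows that the two perturbations are compatible.

Our aim is a simpler proof, and it rests on two observations.

* The hypotheses of [4] make $f(x_0,\cdot)$ continuous. Hence $p$ can be given by a formula, and no variational principle on $Y$ is needed.
* If $p$ is chosen first, $q$ can be fitted to the problem that already contains $p$. The two are then compatible by construction, and the semicontinuity needed for $q$ is checked at the single point $(x_0,y_0)$.

The remaining ingredients are classical and are proved where they are used. One is the neighbourhood argument from Berge's theorem [1], which also appears in [4, Lemma 3]. The other is the combination of countably many separating functions of decreasing height. It serves here as a pointwise form of the principle in [9]; for a similar construction see the proof of [7, Theorem 4.3], which follows [10].

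We also recover the results of [4] on well-posedness. Problem $(P)$ is *sup-well-posed* if $v$ has exactly one maximizer and all maximizing sequences for $v$ converge to it. Following [8], call a sequence $(x_n,y_n)$ with $y_n\in Kx_n$ *optimizing* if both $v(x_n)$ and $f(x_n,y_n)$ tend to $v_f$. Problem $(P)$ is *well-posed* if it has exactly one solution and all optimizing sequences converge to it.

## 2 Preliminaries

Only definitions are needed. From now on $X$ is *completely regular*: it is Hausdorff, and for every open $U\subset X$ and $x_0\in U$ some continuous function $X\to[0,1]$ vanishes at $x_0$ and equals $1$ outside $U$. The space $Y$ is an arbitrary topological space.

The mapping $K$ is *lower semicontinuous* if $\{x:Kx\cap V\ne\emptyset\}$ is open whenever $V\subset Y$ is open. A set-valued mapping $S$ is *upper semicontinuous at* $u$ if every open set containing $S(u)$ contains $S(u')$ for all $u'$ near $u$.

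We write $C(Z)$ for the bounded continuous real functions on a space $Z$, with the supremum norm. The letter $E$ denotes either of two spaces of perturbations: $C(X\times Y)$, or $C(X)\times C(Y)$ with the norm $\|q\|+\|p\|$. In the second case the pair $(q,p)$ acts as the function $q(x)+p(y)$. In both cases $|u(x,y)|\le\|u\|$ for $u\in E$.

## 3 Perturbations of supinf problems

In [4] both spaces are completely regular, and the data satisfy the following conditions.

* **(A1)** $f$ is upper semicontinuous on $X\times Y$.
* **(A2)** $K$ is lower semicontinuous and has nonempty closed images.
* **(A3)** $v$ is bounded above and finite somewhere, that is, $v_f\in\mathbb R$.
* **(A4)** Each function $f(x,\cdot)$ is lower semicontinuous.

We use less. For given $x_0\in X$ and $y_0\in Kx_0$ we ask only the following.

* **(B1)** $f$ is upper semicontinuous at $(x_0,y_0)$.
* **(B2)** If $V$ is an open set containing $y_0$, then $Kx\cap V\neq\emptyset$ for all $x$ near $x_0$.
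* **(B3)** $f(x_0,\cdot):Y\to[-\infty,+\infty]$ is continuous.

At every such pair, (A1) gives (B1), lower semicontinuity of $K$ gives (B2), and (A1) together with (A4) gives (B3). So the next theorem contains [4, Theorem 1], with the same conclusion and the same bounds.

**Theorem 1.** *Let $X$ be completely regular, and let $x_0\in X$ and $y_0\in Kx_0$ satisfy* (B1)–(B3). *Suppose that $\varepsilon,\delta>0$ and*
$$v(x_0)>v_f-\varepsilon,\qquad f(x_0,y_0)<v(x_0)+\delta. \tag{1}$$
*Then there are continuous functions $q:X\to[0,\varepsilon]$ and $p:Y\to[0,\delta]$ with $q(x_0)=p(y_0)=0$ such that $(x_0,y_0)$ solves*
$$\sup_{x\in X}\inf_{y\in Kx}\{f(x,y)-q(x)+p(y)\}.$$

**Proof.** By (1), the numbers $v_f$, $v(x_0)$ and $a:=f(x_0,y_0)$ are finite, and $c:=a-v(x_0)$ lies in $[0,\delta)$. Define
$$p(y):=\min\bigl\{c,\ \max\{0,\ a-f(x_0,y)\}\bigr\},\qquad w(x):=\inf_{y\in Kx}\{f(x,y)+p(y)\}.$$
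The function $p:Y\to[0,c]$ is continuous by (B3), and $p(y_0)=0$. For $y\in Kx_0$ we have $a-f(x_0,y)\le c$, so $f(x_0,y)+p(y)\ge a$, with equality at $y_0$. Therefore
$$w(x_0)=a\qquad\text{and}\qquad w\le v_f+c<a+\varepsilon\ \text{ on }X. \tag{2}$$
It suffices to find a continuous $q:X\to[0,\varepsilon]$ with $q(x_0)=0$ and $w-q\le a$. Indeed, $w-q$ then attains its maximum $a$ at $x_0$, and the inner infimum there is attained at $y_0$.

Let $n\ge1$. By (B1) and the continuity of $p$, we have $f+p<a+\varepsilon/(n+1)$ on some open neighbourhood $U_n\times V_n$ of $(x_0,y_0)$. By (B2) we may shrink $U_n$ so that $Kx$ meets $V_n$ for all $x\in U_n$. Then
$$w<a+\frac{\varepsilon}{n+1}\quad\text{on }U_n. \tag{3}$$
Choose a continuous $q_n:X\to[0,\varepsilon/n]$ that vanishes at $x_0$ and equals $\varepsilon/n$ outside $U_n$, and put
$$q:=\sup_{n\ge1}q_n .$$
Then $0\le q\le\varepsilon$ and $q(x_0)=0$. Since $q$ is within $\varepsilon/n$ of $\max\{q_1,\dots,q_n\}$ for every $n$, it is continuous.

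If $w(x)\le a$, then certainly $w(x)-q(x)\le a$. Otherwise, by (2), there is $n\geq1$ with $\varepsilon/(n+1)\le w(x)-a<\varepsilon/n$. By (3), $x\notin U_n$, and so $q(x)\ge\varepsilon/n>w(x)-a$. ∎

**Remark 1.** The order of the two choices matters under (B1)–(B3). Take $X=\mathbb R$, let $Y=\{0,1\}$ be discrete, and let $Kx=Y$. Put $f(0,1)=0$ and $f=1$ elsewhere. Theorem 1 applies at $(0,0)$ with $\varepsilon=\delta=2$. Here $v(0)=0$ and $v=1$ elsewhere, so no continuous $q$ makes $0$ a maximizer of $v-q$, as the first step in [4] would require. Our formula gives $p(y)=y$ and $w\equiv1$, so $q=0$ works.

**Remark 2.** Complete regularity of $X$ cannot be dropped, as was shown for one variable in [7, Theorem 2.2]. Let $Y$ be a point, let $f$ be the characteristic function of a closed set $A\not\ni x_0$, and let $\varepsilon=2$. The conclusion of Theorem 1 then gives a continuous $q$ with $q(x_0)=0$ and $q\ge1$ on $A$.

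**Remark 3.** The unconstrained principle of [10] requires upper semicontinuity only in the first variable. There (B3) may fail, so that result is not a special case of Theorem 1.

The dense principle [4, Theorem 2] follows at once.

**Corollary 1.** *Let $X$ be completely regular and $K$ lower semicontinuous, and assume* (A1), (A3) *and* (A4). *Then the set of $u\in E$ for which the problem for $f+u$ has a solution is dense in $E$.*

**Proof.** Let $u\in E$ and $t>0$. The function $f+u$ inherits the assumptions. Its supinf value is finite, so some pair satisfies (1) for $f+u$ with $\varepsilon=\delta=t$. Theorem 1 gives a perturbation within $2t$ of $u$ for which this pair is a solution. ∎

## 4 Well-posedness of supinf problems

A small change in the construction of $q$ yields [4, Proposition 1].

**Proposition 1.** *Under the hypotheses of Theorem 1, suppose that $x_0$ has a countable local base. Then $q$ can be chosen so that the perturbed problem is also sup-well-posed.*

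**Proof.** Let $(B_n)$ be a local base of open sets at $x_0$. Choose $\lambda>1$ so that (1) still holds with $\varepsilon/\lambda$ in place of $\varepsilon$. Carry out the proof of Theorem 1 with $\varepsilon/\lambda$, taking $U_n\subset B_n$. Then $0\le\lambda q\le\varepsilon$ and
$$w-\lambda q\le a-(\lambda-1)q,$$
with equality at $x_0$. Thus $q\to0$ along every maximizing sequence for $w-\lambda q$. As $q\ge\varepsilon/(\lambda n)$ outside $B_n$, every such sequence converges to $x_0$. Constant sequences show that $x_0$ is the only maximizer. So $\lambda q$ is the required function. ∎

For $u\in E$, let $S(u)$ be the set of solutions of the problem for $f+u$. The two choices of $E$ in the next statement give Theorems 3 and 4 of [4], whose one-variable model is in [2]. The proof arranges the argument of [4] in terms of sets of approximate solutions, in the manner of Furi and Vignoli [3].

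**Theorem 2.** *Under the hypotheses of Corollary 1, the problem for $f+u$ is well-posed if and only if $S$ is single-valued and upper semicontinuous at $u$.*

**Proof.** Replacing $f$ by $f+u$, we may take $u=0$. Both properties require $S(0)$ to be a single point $z$, so assume that it is. For $t>0$ put
$$\Omega(t):=\{(x,y):y\in Kx,\ v(x)>v_f-t,\ f(x,y)<v(x)+t\},\qquad \Sigma(t):=\bigcup_{\|u'\|<t}S(u').$$

Upper semicontinuity of $S$ at $0$ means that each neighbourhood of $z$ contains some $\Sigma(t)$. A sequence in the graph of $K$ is optimizing exactly when it lies eventually in every $\Omega(t)$. Hence well-posedness means that each neighbourhood of $z$ contains some $\Omega(t)$: if a neighbourhood contains none, points of $\Omega(1/n)$ chosen outside it form an optimizing sequence that does not converge to $z$.

The two conditions are equivalent because
$$\Omega(t)\subset\Sigma(3t)\qquad\text{and}\qquad\Sigma(t)\subset\Omega(2t).$$
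The first inclusion is Theorem 1 with $\varepsilon=\delta=t$. For the second, let $(x,y)\in S(u')$ with $\|u'\|<t$. Adding $u'$ to $f$ changes each of $f(x,y)$, $v(x)$ and $v_f$ by at most $\|u'\|$, and makes the three equal. So any two of them differ by less than $2t$. ∎

Conditions under which the results of [4] apply to Stackelberg problems are discussed in [6].

## References

1. Berge, C., *Topological Spaces*, Oliver and Boyd, Edinburgh (1963).
2. Čoban, M.M., Kenderov, P.S. and Revalski, J.P., Generic well-posedness of optimization problems in topological spaces, Mathematika 36, 301–324 (1989).
3. Furi, M. and Vignoli, A., About well-posed optimization problems for functionals in metric spaces, J. Optim. Theory Appl. 5, 225–229 (1970).
4. Gaumont, D., Kamburova, D. and Revalski, J.P., Perturbations of supinf problems with constraints, Vietnam J. Math. 47, 659–667 (2019). Statement numbers refer to CRED Working Paper 2019-6.
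5. Gaumont, D., Kamburova, D. and Revalski, J.P., Generic variational principles for supinf problems with constraints, arXiv:2609.28289 (2026).
6. Kamburova, D. and Nedelcheva, D., Variational principles for supinf problems with constraints, Geom. Integrability & Quantization 21, 163–169 (2020).
7. Kamburova, D., Marinov, R. and Zlateva, N., Saddle points in completely regular topological spaces, arXiv:2306.14001 (2023).
8. Kenderov, P. and Lucchetti, R., Generic well-posedness of supinf problems, Bull. Austral. Math. Soc. 54, 5–25 (1996).
9. Kenderov, P. and Revalski, J.P., Dense existence of solutions of perturbed optimization problems and topological games, C. R. Acad. Bulg. Sci. 63(7), 937–942 (2010).
10. Kenderov, P. and Revalski, J.P., Variational principles for supinf problems, C. R. Acad. Bulg. Sci. 70(12), 1635–1642 (2017).
11. McLinden, L., An application of Ekeland's theorem to minimax problems, Nonlinear Anal. 6(2), 189–196 (1982).
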